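# EFFICIENCY AND ROBUSTNESS BEYOND THE INFLUENCE CURVE: THE SHARP FRONTIER NEAR FULL EFFICIENCY

Claude

*Autonomous unpublished manuscript*

Consider estimating one coordinate of the parameter in a regular parametric model with compact parameter set, and allow the mean squared error at the model to exceed the information bound by a fraction $\eta$. We find the least worst-case mean squared error that any such estimator can have over shrinking total variation neighborhoods, with the exact constant as $\eta\to0$. The unavoidable bias is the largest influence of a contamination whose Pearson chi-squared noncentrality is at most $2\log(1/\eta)$. A single estimator attains it at every radius. In general $\eta$ must decrease slowly with the sample size $n$. For the mean value parameter of an exponential family it may be as small as $1/(n\log n)$, which covers second-order efficiency. The trade-off computed from influence functions can be far from the true one: for a normal mean and a radius of order $n^{-1/2}$, the standardized squared bias grows like $\log\log(1/\eta)$ rather than $\log(1/\eta)$. In the Poisson model, minimum Hellinger distance also misses the frontier by an unbounded factor.

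*AMS subject classifications.* Primary 62F35; secondary 62C20, 62F12.

*Key words and phrases.* Efficiency, robustness, Pearson residual, minimum disparity, second-order efficiency, constrained minimax risk.

**1. Introduction.** How much protection against contamination can an estimator give if it must be nearly as accurate as maximum likelihood when the model is right? The standard answer is Hampel's: choose the least sensitive influence function subject to a bound on its variance [Hampel, Ronchetti, Rousseeuw and Stahel (1986); Rieder (1994)].

Lindsay (1994), following Beran (1977), showed that this answer is incomplete. His minimum disparity estimators share the influence function of maximum likelihood, yet they resist outliers by discounting cells whose frequencies are too large for the model. He described the trade-off within this class through the curvature of a residual adjustment function, and he distinguished *surprising* observations from *influential* ones. Two questions remain. What is the best trade-off among all estimators? And what should count as surprising?

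We answer both in the limit of high efficiency, for a real parameter in a regular model and shrinking total variation neighborhoods. An estimator that gives up a fraction $\eta$ of efficiency must follow the efficient estimator under departures whose Pearson residuals are uniformly small and whose noncentrality is below $2\log(1/\eta)$. For worst-case risk this is the only obstruction. The resulting frontier is an explicit transform of Hampel's curve, and one estimator attains it without knowing the amount of contamination.

The closest earlier work concerns Gaussian experiments. Minimaxity under a constraint at a favored model goes back to Hodges and Lehmann (1952). Bickel (1983, 1984) treated it for normal means and nested parametric models, and the threshold $2\log(1/\eta)$ is familiar from his one-dimensional problem; see also Armstrong, Kline and Sun (2024). Brown and Low (1996) and Cai and Low (2005) relate constrained risks to moduli of continuity. We use their change of measure, the duality between moduli and linear estimators in Donoho (1994), and a combination of limited translation [Efron and Morris (1971)] with the comparisons of Lepskii (1990). The contribution here is the sharp solution of the robustness problem, uniformly in the radius and, for exponential families, down to the second-order scale.

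In the robustness literature, Gervini and Yohai (2002) obtain full efficiency with data-dependent cutoffs. Roy, Basu, Ghosh and Basu (2026) find a frontier between variance and breakdown point within a class of minimum divergence estimators. Our lower bound places no restriction on the form of the estimator.

Section 2 states the theorem, and Sections 3 and 4 prove its two halves. Section 5 compares the frontier with the classical procedures. Routine uniform approximations are verified in the Appendix.

We write $m_\beta$ for the model density, $P_\beta$ for its distribution, $u_\beta$ for the score and $i(\beta)$ for the information. The target is the first coordinate $\beta_1$. With $\mathbf e$ the first unit vector and $\|\cdot\|_\beta$ the norm of $L_2(P_\beta)$, put

$$\psi^0_\beta:=\mathbf e^ti(\beta)^{-1}u_\beta,\qquad \sigma_\beta:=\|\psi_\beta^0\|_\beta,\qquad Z_n(\beta):=n^{-1/2}\sum_{i=1}^n\psi_\beta^0(X_i).$$

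The observations are iid from $Q$, and the risk of an estimator $T$ is

$$R_n(T;\beta,\varepsilon):=\sup\Big\{nE_Q(T-\beta_1)^2:\ \sup_A|Q(A)-P_\beta(A)|\le\varepsilon\Big\}.$$

This neighborhood permits both outliers and missing mass, or inliers. Throughout, $r:=\sqrt n\,\varepsilon$.

EXAMPLE 1. Take the Poisson model with mean in a compact subinterval of $(0,\infty)$, and fix $r>0$. The minimum Hellinger distance estimator has risk at least

$$\big(\tfrac14-o(1)\big)\,r^2\Big(\frac{\log n}{\log\log n}\Big)^2.$$

The estimator of Section 4 can be tuned to equal the sample mean with probability $1-o(1/n)$ at the model, and to lose the equivalent of at most $1/\log n$ observations. Its worst-case risk is then

$$\big(1+o(1)\big)\,r^2\Big(\frac{\log\log n}{\log\log\log n}\Big)^2.$$

No estimator that loses a bounded number of observations does better.

**2. The frontier.**

ASSUMPTION 1. *The set $\Omega\subset\mathbb R^p$ is open. The map $\beta\mapsto\sqrt{m_\beta}$ is one-to-one and continuously differentiable from $\Omega$ into $L_2$, with derivative $\frac12u_\beta\sqrt{m_\beta}$, and $i(\beta)$ is nonsingular. The parameter ranges over a closed ball $K\subset\Omega$.*

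The sample space is arbitrary. By the *exponential case* we mean a regular exponential family of full rank in its mean value parameterization.

Let $\Psi_\beta$ be the set of bounded influence functions, that is, bounded $\psi$ with $E_\beta\psi=0$ and $E_\beta\psi u_\beta=\mathbf e$. For such functions $\|\psi\|_\beta^2=\sigma_\beta^2+\|\psi-\psi^0_\beta\|_\beta^2$. Sensitivity to total variation is measured by $\operatorname{osc}\psi:=\sup\psi-\inf\psi$. Hampel's curve is

$$\gamma_\beta(s):=\min\{\operatorname{osc}\psi:\ \psi\in\Psi_\beta,\ \|\psi-\psi^0_\beta\|_\beta\le s\},\qquad s>0,$$

where the minimum is attained by weak compactness. Define

$$\omega_\beta(r,\rho):=\inf_{s>0}\{r\gamma_\beta(s)+\rho s\},\qquad F_\beta(r,\eta):=\sigma_\beta^2+\omega_\beta\big(r,\sqrt{2\log(1/\eta)}\big)^2.\tag{1}$$

THEOREM 2. *Under Assumption 1 there is a sequence $\eta_n^*\to0$, depending only on the model and $K$, with the following properties. In the exponential case one can take $\eta_n^*=1/(n\log n)$. Let $\eta_n\to0$ with $\eta_n\ge\eta_n^*$, and let $\bar\varepsilon_n\to0$.*

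(i) *There are estimators $T_n$, not depending on $\bar\varepsilon_n$, that satisfy*

$$R_n(T_n;\beta,0)\le(1+\eta_n)\sigma_\beta^2\tag{2}$$

*for all $\beta\in K$ and all large $n$, and for which*

$$\limsup_{n\to\infty}\ \sup_{0\le\varepsilon\le\bar\varepsilon_n}\ \sup_{\beta\in K}\ \frac{R_n(T_n;\beta,\varepsilon)}{F_\beta(\sqrt n\varepsilon,\eta_n)}\le1.$$

(ii) *If arbitrary estimators $T_n$ satisfy (2) on an open ball $U\subset K$ for all large $n$, then*

$$\liminf_{n\to\infty}\ \inf_{0\le\varepsilon\le\bar\varepsilon_n}\ \sup_{\beta\in U}\ \frac{R_n(T_n;\beta,\varepsilon)}{F_\beta(\sqrt n\varepsilon,\eta_n)}\ge1.$$

REMARK A. Since $\eta_n$ may decrease arbitrarily slowly, the theorem also describes the limit in which first $n\to\infty$ and then $\eta\to0$. That version needs no knowledge of $\eta_n^*$.

2.1. *Surprise and influence.* Consider a density $(1+g/\sqrt n)m_\beta$, whose Pearson residual is $g/\sqrt n$. Its standardized influence on an efficient estimator is $E_\beta\psi_\beta^0g$. If $g^\perp$ is the component of $g$ orthogonal to the scores, then $\|g^\perp\|_\beta^2$ is its Pearson noncentrality after the model has been refitted. The next result identifies $\omega$ as the largest influence of an unsurprising contamination.

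PROPOSITION 3. *For $r,\rho>0$,*

$$\omega_\beta(r,\rho)=\sup\{E_\beta\psi^0_\beta g:\ E_\beta g=0,\ E_\beta|g|\le2r,\ \|g^\perp\|_\beta\le\rho\}.\tag{3}$$

*More precisely, for $s_0>0$ let $\psi^*$ minimize $r\operatorname{osc}\psi+\rho N(\psi)$ over $\Psi_\beta$, where $N(\psi):=(\|\psi-\psi^0_\beta\|_\beta^2+s_0^2)^{1/2}$. Put $z:=\rho(\psi^0_\beta-\psi^*)/N(\psi^*)$. Then $z$ is orthogonal to $1$ and $u_\beta$, $\|z\|_\beta\le\rho$, and some $h\in\mathbb R^p$ satisfies*

$$E_\beta|z+h^tu_\beta|\le2r,\qquad h_1\ge\omega_\beta(r,\rho)-\rho s_0.\tag{4}$$

PROOF. We drop the subscript $\beta$. For $\psi\in\Psi$ and $g$ as in (3),

$$E\psi^0g=E\psi g-E(\psi-\psi^0)g^\perp\le r\operatorname{osc}\psi+\rho\|\psi-\psi^0\|.$$

This gives one inequality in (3). The other follows from (4), with $g=z+h^tu$ and $s_0\to0$.

The minimizer $\psi^*$ exists by weak compactness, and the stated properties of $z$ are immediate. The gradient of $\rho N$ at $\psi^*$ is $-z$. By convexity, $\psi^*$ therefore also minimizes $r\operatorname{osc}\psi-Ez\psi$ over $\Psi$. Since $Ez\psi^0=0$, the minimum is

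$$r\operatorname{osc}\psi^*+\rho\|\psi^*-\psi^0\|^2/N(\psi^*)\ge\omega-\rho s_0.$$

This minimum is the value at $y=\mathbf e$ of the sublinear function

$$G(y):=\inf\{r\operatorname{osc}f-Ezf:\ f\text{ bounded},\ Efu=y\}.$$

Every $y$ is feasible, and $G(y)\ge G(\mathbf e)-G(\mathbf e-y)$, so $G$ is finite. Choose $h$ with $h^ty\le G(y)$ for all $y$ and $h_1=G(\mathbf e)$. Then $Ef(z+h^tu)\le r\operatorname{osc}f$ for every bounded $f$. Taking $f$ to be the indicator of $\{z+h^tu>0\}$ proves (4). □

2.2. *Working approximations.* The letters $c$ and $C$ denote positive constants that depend only on the model, $K$ and $U$.

LEMMA 4. *Under Assumption 1, the following hold for $b,\beta\in K$.*

(a) *We have $\tau_n:=\sup_K\|\psi_\beta^0\,1\{|\psi^0_\beta|>n^{1/8}\}\|_\beta\to0$. There are vector functions $v_\beta$ with $|v_\beta|\le C$, $E_\beta v_\beta=0$ and $E_\beta v_\beta u_\beta^t=I$. For every $s>0$, $\gamma_\beta(s)\ge c$ and $\sup_K\gamma_\beta(s)<\infty$.*

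(b) *There is a bounded nondecreasing function $\kappa(t)\ge\min(1,\sqrt t)$, with $\kappa(0+)=0$, such that, if $|b-\beta|\le t$ and $|f|\le M$,*

$$\int|m_\beta-m_b-(\beta-b)^tu_bm_b|\le Ct\kappa(t),$$

$$|E_\beta fu_\beta-E_bfu_b|+\big|\|f-\psi_\beta^0\|_\beta-\|f-\psi_b^0\|_b\big|\le C(1+M)\kappa(t).$$

(c) *Some bounded function $\Phi$ with finitely many coordinates satisfies $c|b-\beta|\le|E_b\Phi-E_\beta\Phi|\le C|b-\beta|$.*

(d) *There are estimators $S_0$ with $\zeta_n^2:=\sup_KE_\beta[\sqrt n(S_0-\beta_1)-Z_n(\beta)]^2\to0$.*

(e) *There are smooth vector fields $w_n$ with*

$$\lambda_n:=\sup_K\big[|w_n-i^{-1}\mathbf e|+n^{-1/2}(1+|\nabla w_n|)\big]^2\to0.$$

*In the exponential case $S_0$ can be the sample mean of the first sufficient statistic, so that $\zeta_n=0$. In that case also $\tau_n\le C\exp(-cn^{1/8})$, $\gamma_\beta(s)\le C\log(2+1/s)$, $\kappa(t)\le C\sqrt t$ and $\lambda_n\le C/n$.*

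PROOF. See the Appendix.

From now on write $\eta=\eta_n$ and

$$L:=\log(1/\eta),\quad\rho:=\sqrt{2L}+1,\quad\Gamma:=1+\sup_K\gamma_\beta(\rho^{-2}),\quad\alpha_n:=\kappa(n^{-1/4})+\tau_n.$$

Because $\omega$ is monotone and homogeneous in its two arguments, replacing $\sqrt{2L}$ by $\rho$ changes it by a factor $1+o(1)$. We choose $\eta^*_n\to0$ so slowly that $\eta\ge\eta_n^*$ implies, for large $n$,

$$\zeta_n+\tau_n\le\eta^2,\qquad\lambda_n\le C\eta L,\qquad(\rho\Gamma)^8\alpha_n\to0.\tag{5}$$

This is possible because each condition becomes weaker as $\eta$ increases in $(0,1/e)$. By Lemma 4, $\eta_n^*=1/(n\log n)$ serves in the exponential case. Since $\alpha_n\ge n^{-1/8}$, (5) gives $\rho\Gamma=o(n^{1/64})$.

All $o(\cdot)$ terms below are uniform in $\beta\in K$ and $r\le\sqrt n\bar\varepsilon_n$. Put $t:=C_0(r+\rho^3)/\sqrt n$, where $C_0$ is a sufficiently large constant. Then $t\to0$, and $t\le n^{-1/4}$ when $r<\rho^3$. Hence

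$$\sqrt n\,t\kappa(t)=\begin{cases}o(r),&r\ge\rho^3,\\ o\big((\rho\Gamma)^{-5}\big),&r<\rho^3.\end{cases}\tag{6}$$

Any bounded $f$ can be corrected to a member of $\Psi_b$ by setting $\Pi_bf:=f-E_bf-y^tv_b$, where $y:=E_bfu_b-\mathbf e$. We have $|y|\le C\|f-\psi_b^0\|_b$ and

$$\operatorname{osc}\Pi_bf\le\operatorname{osc}f+C|y|,\qquad\|\Pi_bf-\psi^0_b\|_b\le\|f-\psi_b^0\|_b+C|y|.\tag{7}$$

LEMMA 5. *If $b,\beta\in K$ and $|b-\beta|\le t$, then $\omega_b(r,\rho)=\omega_\beta(r,\rho)+o(1+\omega_\beta(r,\rho))$.*

PROOF. There is a $\psi\in\Psi_\beta$ with $M:=\operatorname{osc}\psi\le\Gamma$ and

$$rM+\rho\|\psi-\psi^0_\beta\|_\beta\le\omega_\beta+2/\rho.$$

Indeed, a near minimizer with oscillation above $\Gamma$ can be replaced by the function attaining $\gamma_\beta(\rho^{-2})$. Apply (7) and Lemma 4(b) to $\Pi_b\psi$. Since $M\ge c$, this gives

$$\omega_b\le\omega_\beta+2/\rho+CM(r+\rho)\kappa(t).$$

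The last term is $o(1+rM)$ by (6). Now exchange $b$ and $\beta$. □

**3. Surprise is necessary: the lower bound.** Let $T$ satisfy (2) on $U$. Clipping $T$ to the range of $\beta_1$ over $K$ increases none of the risks, so we assume this has been done. Write $W(\beta):=\sqrt n(T-\beta_1)$.

PROPOSITION 6. *There are points $b=b_n$, in the ball concentric with $U$ and of half its radius, with the following property. Let $Q_n$ have density $(1+\delta_n)m_b$, where $\sup|\delta_n|\to0$ and*

$$nE_b\delta_n^2\le2aL\quad\text{for a fixed }a<1.$$

*Then $W(b)-Z_n(b)\to0$ in probability under $Q_n$.*

PROOF. We first use the integration by parts that underlies the van Trees inequality [Gill and Levit (1995)]. Let

$$B(\beta):=E_\beta T-\beta_1,\qquad\Delta(\beta)^2:=E_\beta[W(\beta)-Z_n(\beta)]^2.$$

Then $\sqrt nB=E_\beta(W-Z_n)$ and $\nabla B=E_\beta[(W-Z_n)n^{-1/2}\sum u_\beta(X_i)]$. Thus $|B|\le\Delta/\sqrt n$ and $|\nabla B|\le C\Delta$. With $w:=i^{-1}\mathbf e$, condition (2) gives

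$$\Delta^2=E_\beta W^2-\sigma_\beta^2-2w^t\nabla B\le C\eta-2w^t\nabla B.$$

Choose a smooth $\phi$ supported in the smaller ball, with $\int\phi^2=1$, and put $\bar\Delta^2:=\int\Delta^2\phi^2$. By the Cauchy–Schwarz inequality,

$$\Big|\int w^t\nabla B\,\phi^2\Big|=\Big|\int(w-w_n)^t\nabla B\,\phi^2-\int B\operatorname{div}(w_n\phi^2)\Big|\le C\sqrt{\lambda_n}\,\bar\Delta.$$

Hence $\bar\Delta^2\le C(\eta+\lambda_n)$. By (5), some $b$ in the smaller ball has $\Delta(b)^2\le C\eta L$.

Under $Q_n$, the log likelihood ratio $\sum\log(1+\delta_n(X_i))$ has mean $(\frac12+o(1))nE_b\delta_n^2$ and variance $O(L)$. For $a<a'<1$ it is therefore at most $a'L$ with probability tending to 1. Consequently, for each $x>0$,

$$Q_n^n\{|W(b)-Z_n(b)|>x\}\le e^{a'L}\,C\eta L/x^2+o(1)\to0.\qquad\square$$

PROOF OF THEOREM 2(ii). Fix $0<a<1$ and any sequence $\varepsilon\le\bar\varepsilon_n$, and take $b$ from Proposition 6. We construct a distribution $Q$ that is unsurprising at $b$ but lies within $\varepsilon$ of another model point $\beta$.

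If $r<1/(\rho\Gamma)$, then $\omega_b(r,\rho)\le2/\rho$, and we take $Q=P_b$, $\beta=b$, $\bar z=0$ and $h=0$.

Otherwise take $z$ and $h$ from Proposition 3 at $b$, with $s_0=\rho^{-2}$. Comparing $\psi^*$ with the function attaining $\gamma_b(\rho^{-2})$ gives $r\operatorname{osc}\psi^*\le r\Gamma+\sqrt2/\rho\le3r\Gamma$. Therefore

$$|z|\le\rho^3(|\psi_b^0|+3\Gamma).$$

Let $\bar z$ be $z\,1\{|z|\le n^{1/4}\}$ minus its mean. For large $n$, $|z|>n^{1/4}$ implies $|\psi^0_b|>n^{1/8}>3\Gamma$. So

$$\|\bar z\|_b\le\rho,\qquad\|\bar z-z\|_b\le2\rho^3\tau_n=o(1/(\rho\Gamma)).$$

Let $Q$ have density $(1+a\bar z/\sqrt n)m_b$, and put $\beta:=b-ah/\sqrt n$. Since $h=E_bv_bu_b^th$, (4) gives $|h|\le CE_b|h^tu_b|\le C(r+\rho)$. Thus $|\beta-b|\le t$, and $\beta\in U$ for large $n$. By Lemma 4(b), (4) and (6),

$$2\sqrt n\sup_A|Q(A)-P_\beta(A)|\le aE_b|\bar z+h^tu_b|+C\sqrt n\,t\kappa(t)\le2ar+o(r).$$

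So $Q$ belongs to the $\varepsilon$-neighborhood of $P_\beta$.

In either case Proposition 6 applies, because $a^2\rho^2\le2aL$ for large $n$. Under $Q$ we obtain

$$\sqrt n(T-\beta_1)=Z_n(b)+ah_1+o_P(1).$$

Here $Z_n(b)$ has mean $aE_b\psi_b^0\bar z=o(1)$ and variance $\sigma_b^2+o(1)$. It is asymptotically normal by Lindeberg's theorem and Lemma 4(a). Divide by $(1+h_1^2)^{1/2}$ and apply Fatou's lemma along subsequences to get

$$R_n(T;\beta,\varepsilon)\ge(1-o(1))(\sigma_b^2+a^2h_1^2).$$

Since $h_1\ge\omega_b(r,\rho)-2/\rho$, Lemma 5 shows that the right side is at least $(a^2-o(1))F_\beta(r,\eta)$. Finally let $a\uparrow1$. □

**4. An estimator on the frontier.** We start from an efficient estimate and compare it with a list of increasingly robust ones. At each comparison we move it just far enough to remove any surprising discrepancy.

4.1. *Construction.* Let $n_1:=\lceil n/\rho^4\rceil$ and $n_2:=n-n_1$. Let $\bar\Phi$ be the average of $\Phi$ over the first $n_1$ observations. The pilot estimate $b$ minimizes $|\bar\Phi-E_b\Phi|$ over a fixed finite $n^{-1/2}$-net of $K$.

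Choose $C_1\ge\sup_K\operatorname{osc}(\mathbf e^tv_\beta)$. Since $\mathbf e^tv_\beta\in\Psi_\beta$, and $\|\psi-\psi_\beta^0\|_\beta\le\operatorname{osc}\psi$ on $\Psi_\beta$, the curve $\gamma_\beta(s)$ is constant and at most $C_1$ for $s\ge C_1$. For $j=1,\dots,J:=\lceil C_1\rho^2\rceil$, put

$$s_j:=j/\rho^2,\qquad\gamma_j:=\gamma_b(s_j),\qquad a_j:=\rho s_j+\rho^{-1/2}.$$

Let $\psi_j\in\Psi_b$ attain $\gamma_j$, and form the one-step estimates

$$S_j:=b_1+\frac1{n_2}\sum_{i>n_1}\psi_j(X_i).$$

Begin with $S_0$ from Lemma 4(d). For $j=1,\dots,J$ in turn, replace the current value by the nearest point of the interval $S_j\pm a_j/\sqrt n$. The final value is $T$.

The order matters. Because $\gamma_j$ is nonincreasing, later steps can move the estimate only toward more robust ones.

LEMMA 7. *Starting from $x_0$, let $x_j$ be the point of $[c_j-a_j,c_j+a_j]$ nearest to $x_{j-1}$. For $1\le k\le l$,*

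$$|x_l|\le a_k+\max_{k\le j\le l}|c_j|.$$

*If $x_0$ is changed arbitrarily and each $c_j$ is changed by at most $y$, then $x_l$ changes by at most $y+2a_1$.*

PROOF. We have $|x_k|\le|c_k|+a_k$, and each later $x_j$ lies between $x_{j-1}$ and $c_j$. For the second claim, $x_1$ changes by at most $y+2a_1$. Each later $x_j$ is the median of $x_{j-1}$, $c_j-a_j$ and $c_j+a_j$, so the bound persists. □

Now let $Q$ be within $\varepsilon$ of $P_\beta$. Lemma 4(c) and Hoeffding's inequality give

$$\sqrt n|b-\beta|\le C(r+\rho^2V),\qquad V\ge1,\quad\Pr(V>x)\le Ce^{-x^2}.\tag{8}$$

Thus $|b-\beta|\le t$ on an event $\mathcal A$, determined by the first $n_1$ observations, whose complement has probability at most $Ce^{-\rho^2}$.

Write $W_j:=\sqrt n(S_j-\beta_1)$ and $W:=\sqrt n(T-\beta_1)$. For $j\ge1$ we have $W_j=Y_j+B_j+D_j$, where

$$Y_j:=\frac{\sqrt n}{n_2}\sum_{i>n_1}[\psi_j(X_i)-E_Q\psi_j],$$

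$$B_j:=\sqrt n(E_Q\psi_j-E_\beta\psi_j),\qquad D_j:=\sqrt n(b_1-\beta_1+E_\beta\psi_j).$$

Given the pilot sample, $B_j$ and $D_j$ are constants. By Lemma 4(b),

$$|B_j|\le r\gamma_j,\qquad|D_j|\le C\gamma_j\sqrt n|b-\beta|\,\kappa(|b-\beta|).\tag{9}$$

Always $|W|\le|W_J|+a_J$, and $\gamma_J\le C_1$. Hence (8), (9) and Hoeffding's inequality give $(E|W|^q)^{1/q}\le C(r+\rho^2\sqrt q)$ for $q\ge2$. If an event $\mathcal N$ has probability at most $\pi\le e^{-3}$, then Hölder's inequality with $q=\log(1/\pi)$ yields

$$E[W^2;\mathcal N]\le C\pi\,[r^2+\rho^4\log(1/\pi)].\tag{10}$$

We also use Bernstein's inequality. A sum of independent centered variables, each bounded by $M$ and with total variance $\nu$, exceeds $\sqrt{2\nu x}+Mx$ in absolute value with probability at most $2e^{-x}$.

4.2. *Efficiency.* Let $Q=P_\beta$. Let $\bar\psi$ be $\psi_\beta^0\,1\{|\psi^0_\beta|\le n^{1/8}\}$ minus its mean, and put

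$$\bar Z:=n^{-1/2}\sum_{i\le n}\bar\psi(X_i),\qquad\bar Z':=\frac{\sqrt n}{n_2}\sum_{i>n_1}\bar\psi(X_i).$$

Then

$$W_j-W_0=(Y_j-\bar Z')+(\bar Z'-\bar Z)+(\bar Z-W_0)+D_j.$$

The summands in the first two terms are $O(n^{-3/8})$. We bound the four terms in order.

Given the pilot sample, on $\mathcal A$, the first has standard deviation at most $\sqrt{n/n_2}\,(s_j+C\Gamma\alpha_n)\le s_j+C\rho^{-2}$. By Bernstein's inequality its absolute value is at most $\rho s_j+C/\rho$, except with probability $2e^{-\rho^2/2}$.

The second has variance at most $\sigma_\beta^2n_1/n_2\le C\rho^{-4}$. Its absolute value is at most $C/\rho$, with the same exceptional probability.

The third exceeds $1/\rho$ in absolute value with probability at most $\rho^2(\zeta_n+\tau_n)^2\le\rho^2\eta^4$. The fourth is $o(1/\rho)$ on $\mathcal A$, by (6) and (9).

For large $n$ these bounds add to less than $a_j$. If $|W_j-W_0|\le a_j$ for all $j$, no step moves the estimate. A union bound gives

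$$P_\beta(T\ne S_0)\le C\rho^2e^{-\rho^2/2}\le C\rho^2\eta e^{-\sqrt{2L}}=o(\eta).\tag{11}$$

By (10) and (5),

$$E_\beta W^2\le(\sigma_\beta+\zeta_n)^2+C\rho^8\eta e^{-\sqrt{2L}}=\sigma_\beta^2+o(\eta).$$

This proves (2).

4.3. *Robustness.* Write $\omega:=\omega_\beta(r,\rho)$, and note that $\omega\ge cr$. By (10), events of probability $O(\rho^{-10})$ contribute $o(1+\omega^2)$ to the risk and may be discarded.

We work on $\mathcal A$, conditionally on the pilot sample. Let $k$ minimize $r\gamma_j+a_j$. The spacing of the $s_j$ and Lemma 5 give

$$r\gamma_k+a_k\le\omega_b(r,\rho)+\rho^{-1}+\rho^{-1/2}=\omega+o(1+\omega).\tag{12}$$

For $j\ge k$, (6) and (9) give $|B_j|\le r\gamma_k$ and $D_j=o(1+\omega)$.

*Suppose $r\ge\log\rho$.* By Hoeffding's inequality, outside an event of probability $\rho^{-10}$ we have $|Y_j|\le C\gamma_j\sqrt{\log\rho}$ for all $j$. For $j\ge k$ this is $o(r\gamma_k)$. Lemma 7 and (12) yield $|W|\le\omega+o(1+\omega)$.

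*Suppose $r<\log\rho$.* Now every $D_j$ is $o(1)$. By Lemma 4(b) and (5),

$$E_Q(\psi_j-\psi_1)^2\le(2s_j+C\Gamma\alpha_n)^2+4\varepsilon\Gamma^2\le Cs_j^2.$$

In the same way, the conditional variance of $Y_1$ is at most $\sigma_\beta^2+o(1)$. By Bernstein's inequality, outside an event of probability $\rho^{-10}$,

$$|Y_j-Y_1|\le a_j/\sqrt\rho\quad\text{for all }j.$$

Let $l$ be the largest index with $a_l\le\rho^{1/4}(1+\omega)$. Then $l\ge k$ by (12). Run the first $l$ steps of Lemma 7 from $0$ with centers $B_j$, and call the result $B_*$. It is a constant given the pilot sample, and $|B_*|\le\omega+o(1+\omega)$.

For $j\le l$, the centers $W_j-Y_1$ differ from $B_j$ by $o(1+\omega)$. By the second part of Lemma 7, the standardized error after $l$ steps is

$$Y_1+B_*+o(1+\omega).\tag{13}$$

For $j>l$, the distance from (13) to $W_j$ is at most $3(1+\omega)+a_j/\sqrt\rho<a_j$. The remaining steps therefore do nothing, and (13) equals $W$. Finally, $Y_1$ has conditional mean zero, so the conditional second moment of $Y_1+B_*$ is at most $\sigma_\beta^2+B_*^2+o(1)$.

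In both cases $E_QW^2\le\sigma_\beta^2+\omega^2+o(1+\omega^2)$. This completes the proof of Theorem 2(i). □

**5. Comparisons.**

5.1. *Bounded influence estimators.* An asymptotically linear estimator with influence function $\psi$ has limiting risk at least $\|\psi\|_\beta^2+r^2(\operatorname{osc}\psi)^2$, with the oscillation taken outside null sets [Rieder (1994); Kohl, Ruckdeschel and Rieder (2010), Appendix A]. At a fixed efficiency loss $\eta$, its standardized worst-case bias is therefore at least $r\gamma_\beta(\sigma_\beta\sqrt\eta)$. Table 1 compares this with $\omega$.

TABLE 1. *Standardized worst-case bias divided by $r$, for fixed $r>0$ as $L=\log(1/\eta)\to\infty$. The first two rows are asymptotic equivalents; the third gives orders of magnitude.*

| Model | Best asymptotically linear estimator | Best estimator |
|---|---|---|
| Normal mean, unit variance | $\sqrt{8L}$ | $\sqrt{8\log L}$ |
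| Poisson mean | $L/\log L$ | $\log L/\log\log L$ |
| $P_\beta(\lvert\psi^0_\beta\rvert>x)\asymp x^{-q}$, $q>2$ | $e^{L/(q-2)}$ | $L^{1/q}$ |

To verify the entries, let $\Lambda(x)$ be the least $L_2(P_\beta)$ error made by clipping $\psi_\beta^0$ to an interval of length $x$. Then $\gamma_\beta(s)>x$ if $s<\Lambda(x)$, while (7) gives $\gamma_\beta(C\Lambda(x))\le x+C\Lambda(x)$. In the three rows we have, respectively,

$$\log\Lambda(x)\sim-x^2/16,\qquad\log\Lambda(x)\sim-\tfrac12x\log x,\qquad\Lambda(x)\asymp x^{1-q/2}.$$

Hence

$$\gamma_\beta(s)\sim4\sqrt{\log(1/s)},\qquad\gamma_\beta(s)\sim\frac{2\log(1/s)}{\log\log(1/s)},\qquad\gamma_\beta(s)\asymp s^{-2/(q-2)}.$$

In the first two cases $\omega\le r\gamma_\beta(1/\rho)+1$, so only $s\le\rho^{-1+o(1)}$ matters in (1). It follows that $\omega\sim r\gamma_\beta(1/\rho)$. In the third case one balances the two terms in (1).

REMARK B. If $r/\sqrt L\to\infty$, then $\omega\sim r\gamma_\beta(\infty)$. For such radii our estimator has the worst-case bias of the least sensitive influence function. For a normal mean this is the bias of the median.

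REMARK C. The $\log L$ law also holds for gross errors, $Q=(1-\varepsilon)P_\beta+\varepsilon H$. For a normal mean and fixed $r>0$, the optimal risk is asymptotic to $2r^2\log L$. For the lower bound, apply Proposition 6 with $H=P_b(\cdot\mid X-b>x)$, where $P_b(X-b>x)=r^2/L$. The noncentrality is at most $L$, and $Z_n(b)$ has bounded variance and mean at least $rx\sim r\sqrt{2\log L}$. For the upper bound, symmetrize each $\psi_j$ to be odd about $b$. Then $|B_j|\le(\frac12+o(1))r\gamma_j$ on $\mathcal A$, and Section 4.3 applies with $\omega_\beta(r/2,\rho)$ in place of $\omega$.

5.2. *Second-order efficiency.* In the exponential case, (2) says that $T_n$ loses the equivalent of at most $n\eta_n$ observations relative to the sample mean.

COROLLARY 8. *In the exponential case, suppose that $1/\log n\le n\eta_n\le n^{o(1)}$. Then both parts of Theorem 2 hold with $F_\beta$ replaced by $\sigma_\beta^2+\omega_\beta(r,\sqrt{2\log n})^2$.*

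PROOF. Here $\log(1/\eta_n)\sim\log n$, and $\omega$ is monotone and homogeneous. □

Thus accepting a positive bounded deficiency, such as the term $A_2^2D$ in Lindsay's Proposition 3, brings no first-order gain in the best attainable worst-case risk. The same risk is available with a loss that tends to zero.

5.3. *Minimum disparity estimators.* Let $d(x)$ denote the observed proportions. A minimum disparity estimator solves

$$\sum A(\delta(x))\nabla m_\beta(x)=0,\qquad\delta:=d/m_\beta-1.\tag{14}$$

Suppose the residual adjustment function satisfies

$$|A(\delta)-\delta|\le C_A(\sqrt{1+\delta}-1)^2\tag{15}$$

for some constant $C_A$. This holds for Hellinger distance. By Lindsay's Lemma 25 it also holds under his Assumption 24, and so for the negative exponential disparity.

PROPOSITION 9. *In the Poisson model, fix $\beta>0$ and $r>0$. Let $A$ satisfy (15), and let $\hat\beta$ solve (14) whenever $|\hat\beta-\beta|\le n^{-1/3}$. Then*

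$$R_n(\hat\beta;\beta,r/\sqrt n)\ge\big(\tfrac14-o(1)\big)r^2(\log n/\log\log n)^2.$$

PROOF. Fix $0<a<\frac12$, and let $\xi$ be the largest integer with $m_\beta(\xi)\ge n^{-a}$. Then $\xi\sim a\log n/\log\log n$. Let the true density $q$ be $(1-\varepsilon)m_\beta$ plus mass $\varepsilon=r/\sqrt n$ at $\xi$.

Put $H(f,g):=\sum(1+x)(\sqrt{f(x)}-\sqrt{g(x)})^2$, which is a squared metric. On the event $|\hat\beta-\beta|\le n^{-1/3}$, (14) and (15) give $|\bar X-\hat\beta|=O(H(d,m_{\hat\beta}))$, and also $H(m_\beta,m_{\hat\beta})=O(n^{-2/3})$. Moreover,

$$EH(d,q)\le\sum(1+x)\min\{2q(x),1/n\}=O(n^{-1}\log^2n),$$

$$H(q,m_\beta)=O(\varepsilon^2\xi/m_\beta(\xi))=o(n^{-1/2}).$$

Hence $\hat\beta=\bar X+o_P(n^{-1/2})$ on this event. Since $\sqrt n(\bar X-\beta)=r\xi+O_P(1)$, we conclude that

$$\sqrt n|\hat\beta-\beta|\ge\min\{n^{1/6},\,r\xi-O_P(1)\}.$$

Apply Fatou's lemma and let $a\uparrow\frac12$. □

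Example 1 now follows from Proposition 9, Corollary 8, Table 1 and (11).

**6. Concluding remarks.**

6.1. *When to be surprised.* The results support Lindsay's view that an efficient procedure should act on surprise, but they change the scale on which surprise is measured. A fixed residual adjustment function responds to extra mass $\varepsilon$ at $\xi$ once $\varepsilon$ is comparable with $m_\beta(\xi)$. The noncentrality of that contamination is about $n\varepsilon^2/m_\beta(\xi)$, so it reaches the threshold of Proposition 6 at

$$\varepsilon\approx\sqrt{2m_\beta(\xi)\log(1/\eta)/n}.$$

For cells with expected count much larger than $\log(1/\eta)$, this happens far earlier. The contamination in Proposition 9 lies between the two scales.

6.2. *Scope.* Theorem 2 is sharp as $\eta\to0$. It does not give the exact optimum at a fixed efficiency such as 95%, and the constants in Section 4 were chosen for the proof rather than for small samples. The general formula concerns one coordinate and shrinking total variation neighborhoods. We have not determined the sharp frontier for vector losses, for neighborhoods of fixed size, or for gross errors in skewed models.

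## APPENDIX

**Proof of Lemma 4.**

(a) Suppose $\beta_k\to\beta$ in $K$ and $M_k\to\infty$. Along a subsequence, $\sqrt{m_{\beta_k}}$ and $u_{\beta_k}\sqrt{m_{\beta_k}}$ converge both almost everywhere and in $L_2$. Considering $\{m_\beta>0\}$ and its complement separately, we see that

$$|u_{\beta_k}|^2m_{\beta_k}1\{|u_{\beta_k}|>M_k\}\to0$$

almost everywhere. These functions are dominated by an $L_1$-convergent sequence, so their integrals tend to zero. The scores are therefore uniformly square integrable on $K$, and $\tau_n\to0$.

Clip the coordinates of $u_\beta$ at a fixed high level and center them, obtaining $\bar u_\beta$. Then $E_\beta\bar u_\beta u_\beta^t$ is uniformly close to $i(\beta)$, and we take $v_\beta:=(E_\beta\bar u_\beta u_\beta^t)^{-1}\bar u_\beta$.

The constraint $E_\beta\psi u_\beta=\mathbf e$ forces $\operatorname{osc}\psi\ge c$. Applying (7) to a clipped version of $\psi_\beta^0$ bounds $\gamma_\beta(s)$ from above. In the exponential case $\psi^0_\beta$ has uniformly exponential tails on $K$, which gives the stated bounds on $\tau_n$ and $\gamma_\beta$.

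(b) Let $\kappa$ be the $L_2$ modulus of continuity of $\beta\mapsto(\sqrt{m_\beta},u_\beta\sqrt{m_\beta})$ on $K$, increased where necessary to $\min(1,\sqrt t)$. The $L_1$ derivative of $m_\beta$ is $u_\beta m_\beta$, whose $L_1$ modulus is at most $C\kappa$. Integration along a segment gives the first inequality. The second follows because $\psi^0_\beta\sqrt{m_\beta}$ has $L_2$ modulus at most $C\kappa$. In the exponential case these maps are Lipschitz on $K$.

(c) The map $b\mapsto E_bv_\beta$ is continuously differentiable, with derivative $I$ at $b=\beta$. It is therefore bi-Lipschitz near $\beta$. Finitely many functions $v_\beta$ give the lower bound for all sufficiently close pairs in $K$. The remaining pairs form a compact set, and by identifiability finitely many indicators separate them uniformly. Let $\Phi$ consist of all these functions. The upper bound follows from (b).

(d) Construct $S_1$ as in Section 4.1, with $\rho\ge2$ fixed. Inequalities (8) and (9) use only parts (a)–(c), and they show that $D_1\to0$ in $L_2$ at the model, uniformly on $K$. Let $Z':=(\sqrt n/n_2)\sum_{i>n_1}\psi_\beta^0(X_i)$. By (b),

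$$E_\beta(Y_1-Z')^2\le(n/n_2)\rho^{-4}+o(1),\qquad E_\beta(Z'-Z_n)^2=\sigma_\beta^2n_1/n_2.$$

Thus $\limsup_n\sup_KE_\beta(W_1-Z_n)^2\le C\rho^{-4}$. Letting this auxiliary value of $\rho$ increase sufficiently slowly defines $S_0$. In the exponential case the standardized sample mean equals $Z_n(\beta)$ exactly.

(e) Approximate the continuous field $i^{-1}\mathbf e$ uniformly on $K$ by smooth fields, slowly enough that their derivatives are $o(\sqrt n)$. In the exponential case take $w_n=i^{-1}\mathbf e$. □

## REFERENCES

ARMSTRONG, T. B., KLINE, P. and SUN, L. (2024). Adapting to misspecification. arXiv:2305.14265.

BERAN, R. (1977). Minimum Hellinger distance estimates for parametric models. *Ann. Statist.* **5** 445–463.

BICKEL, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics* 511–528. Academic, New York.

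BICKEL, P. J. (1984). Parametric robustness: small biases can be worthwhile. *Ann. Statist.* **12** 864–879.

BROWN, L. D. and LOW, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

CAI, T. T. and LOW, M. G. (2005). On adaptive estimation of linear functionals. *Ann. Statist.* **33** 2311–2343.

DONOHO, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

EFRON, B. and MORRIS, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators. Part I: the Bayes case. *J. Amer. Statist. Assoc.* **66** 807–815.

GERVINI, D. and YOHAI, V. J. (2002). A class of robust and fully efficient regression estimators. *Ann. Statist.* **30** 583–616.

GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

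HAMPEL, F. R., RONCHETTI, E. M., ROUSSEEUW, P. J. and STAHEL, W. A. (1986). *Robust Statistics: The Approach Based on Influence Functions.* Wiley, New York.

HODGES, J. L. and LEHMANN, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* **23** 396–407.

KOHL, M., RUCKDESCHEL, P. and RIEDER, H. (2010). Infinitesimally robust estimation in general smoothly parametrized models. *Stat. Methods Appl.* **19** 333–354. arXiv:0901.3531.

LEPSKII, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

LINDSAY, B. G. (1994). Efficiency versus robustness: the case for minimum Hellinger distance and related methods. *Ann. Statist.* **22** 1081–1114.

RIEDER, H. (1994). *Robust Asymptotic Statistics.* Springer, New York.

ROY, S., BASU, S., GHOSH, A. and BASU, A. (2026). Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343.
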